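# Projection onto the exponential and log-determinant cones: one equation and a uniform iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friberg reduced projection onto the exponential cone to a univariate root-finding problem. We extend the reduction to the conic extension of every logarithmically homogeneous barrier, in any dimension, at the cost of one proximal step per function evaluation. For the exponential cone in any diagonal metric, the weighted logarithm cones and the log-determinant cone, the function is elementary. After a change of variable, its second derivative is at most five times its first in absolute value. For these cones we prove that, in exact arithmetic and for $b\ge4$, at most $2\lceil\log_2 b\rceil+7$ evaluations locate a feasible point within $2^{-b}\|v_0\|$ of the projection of $v_0$. The count does not depend on the point, the dimension or the weights. For a logarithmically homogeneous self-concordant barrier with parameter $\nu$, it grows by about $\frac12\log_2\nu$.

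**keywords:** *projection, exponential cone, log-determinant cone, barrier function, Newton's method.*

## 1 Introduction

A proper closed convex function $f$ on a Euclidean space $E$ enters a conic model through the cone

$$K_f=\operatorname{cl}\{(t,s,r)\in\mathbb R^2\times E \mid s>0,\ t\ge s f(r/s)\}. \tag{1}$$

In this paper, $f$ is called a *barrier of degree* $\nu>0$ if both $f$ and its conjugate $f^*$ have open domains and

$$f(\tau x)=f(x)-\nu\log\tau\qquad\text{for all }\tau>0. \tag{2}$$

Three families are of particular interest.

- **(a)** Weighted logarithms, $f(x)=c-\sum_{i=1}^n\alpha_i\log x_i$, with $c\in\mathbb R$, $\alpha_i>0$ and $\nu=\sum_i\alpha_i$.
- **(b)** Log-determinants, $f(X)=c-\alpha\log\det X$ on positive definite $n\times n$ matrices with the trace inner product, with $\alpha>0$ and $\nu=\alpha n$.
- **(c)** Logarithmically homogeneous self-concordant barriers with parameter $\nu$ for a closed, convex, pointed cone with nonempty interior. Here $\operatorname{dom}f^*$ is the interior of the polar cone [12, Chapter 2].

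The first two families contain the logarithm cone and the log-determinant cone used in the solvers of [4, 6]. The exponential cone is the smallest member of (a), up to an orthogonal transformation, since

$$(t,s,r)\in K_{\exp}=\operatorname{cl}\{s>0,\ t\ge s\exp(r/s)\}\iff(-r,s,t)\in K_{-\log}.$$

Family (a) is also closed under diagonal rescaling. Indeed, the map $(t,s,r)\mapsto(d_tt,d_ss,Pr)$, with $d_t,d_s>0$ and $P$ positive diagonal, sends $K_f$ to the cone of $(d_t/d_s)f(d_sP^{-1}x)$. Projection onto $K_{\exp}$ in any diagonal metric is therefore covered.

The problem we address is to compute

$$[v_0]_{K}=\arg\min\{\|v-v_0\|\mid v\in K\},\qquad K=K_f,\quad v_0=(t_0,s_0,r_0). \tag{3}$$

First-order conic solvers do this in every iteration, on points over which they have no control. A bound on the work that holds for all $v_0$ is therefore desirable.

The closest previous work is that of Friberg [7]. His Theorem 4.2 shows that, outside three closed-form cases, projection onto $K_{\exp}$ amounts to finding the root of an explicit increasing function of the primal ratio $\rho=r_p/s_p$. He computes the root by damped Newton steps, falls back on bisection, and handles very large roots by heuristics. No iteration bound is given. Lin, Xiong, Ge and Ye [10] extend the reduction to diagonally rescaled exponential cones, where the equation can become singular and the search interval must be derived again. They use bisection or safeguarded Newton steps; see also [9]. A univariate equation for the power cone is due to Hien [8].

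For general $f$, Briceño-Arias and Vivar-Vargas [3] reduce (3) to two nested scalar equations and solve the outer one by bisection. Banjac [2] collapses these to one equation for functions $f(x)+f^*(y)$ at specially structured points. Cederberg and Boyd [4] reduce projection onto the log-determinant cone to projection of the eigenvalues onto the logarithm cone, which they compute by a multivariate Newton method.

We improve Friberg's theorem in two ways.

1. The reduction to one increasing function on an explicit interval holds for every barrier (Theorem 4.2). The primal ratio cannot serve as the unknown in this generality, and we replace it by the ratio of a polar to a primal coordinate.
2. For (a) and (b), a change of variable gives a function $H$ with $|H''|\le5H'$ on all of $\mathbb R$ (Theorem 4.5). An error of $2^{-b}\|v_0\|$ is then reached in $2\lceil\log_2b\rceil+7$ evaluations for $b\ge4$ (Theorem 6.1). For $b=64$ this is 19 evaluations. Family (c) satisfies similar bounds with a mild dependence on $\nu$.

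We know of no earlier bound that is doubly logarithmic in the accuracy and uniform in $v_0$, even for $K_{\exp}$.

Section 2 states the optimality conditions and Section 3 the closed-form cases. Section 4 derives the equation. Section 5 develops the tools for solving it, and Section 6 gives the algorithm and its operation count. All counts refer to exact real arithmetic.

## 2 Optimality conditions

By Moreau's theorem [11], the projections of $v_0$ onto $K$ and onto its polar $K^\circ$ form the unique solution of

$$v_0=v_p+v_d,\qquad v_p\in K,\qquad v_d\in K^\circ,\qquad\langle v_p,v_d\rangle=0. \tag{4}$$

We write $v_p=(t_p,s_p,r_p)$ and $v_d=(t_d,s_d,r_d)$. Throughout, $f$ is a barrier of degree $\nu$, and $C$ is the closed convex cone $\operatorname{cl}\operatorname{dom}f$. The following facts are standard; compare [14, Theorem 14.4].

**Lemma 2.1.**

(i) *The conjugate $f^*$ is a barrier of degree $\nu$, and $\operatorname{cl}\operatorname{dom}f^*=C^\circ$.*

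(ii) *If $g\in\partial f(x)$, then $\langle g,x\rangle=f(x)+f^*(g)=-\nu$.*

(iii) *The two cones are*

$$\begin{aligned}K&=\{s>0,\ t\ge sf(r/s)\}\ \cup\ \{s=0,\ t\ge0,\ r\in C\},\\ K^\circ&=\{t<0,\ s\le tf^*(-r/t)\}\ \cup\ \{t=0,\ s\le0,\ r\in C^\circ\}.\end{aligned}$$

*Proof.* (i) Substituting (2) in the definition of $f^*$ gives (2) for $f^*$. If $g\in\operatorname{dom}f^*$ and $x\in\operatorname{dom}f$, then $\tau\langle g,x\rangle+\nu\log\tau$ is bounded above as $\tau\to\infty$. Hence $\langle g,x\rangle<0$, and $g\in C^\circ$. Conversely, if $d\in C^\circ$, then $f^*(d+\tau g)\le f^*(\tau g)<\infty$ for all $\tau>0$, so $d\in\operatorname{cl}\operatorname{dom}f^*$.

(ii) The subgradient inequality gives $-\nu\log\tau\ge(\tau-1)\langle g,x\rangle$, with equality at $\tau=1$. Differentiating there gives $\langle g,x\rangle=-\nu$. The other identity is the equality case of the Fenchel–Young inequality.

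(iii) A point $(t,s,r)$ lies in $K^\circ$ exactly when $t\tau+s+\langle r,x\rangle\le0$ whenever $\tau\ge f(x)$. This gives the second formula. The convex set $K^\circ$ is the closure of its part with $t<0$, so $K_f^\circ=JK_{f^*}$ for the orthogonal map $J(t,s,r)=(-s,-t,r)$. Thus $K_f=JK_{f^*}^\circ$, and the second formula applied to $f^*$ gives the first. □

## 3 Closed-form solutions

The three rules known for the exponential cone [13], [7, Theorem 3.1] carry over.

**Theorem 3.1.** *The following rules solve (4).*

1. *If $v_0\in K$, then $v_p=v_0$ and $v_d=0$.*
2. *If $v_0\in K^\circ$, then $v_p=0$ and $v_d=v_0$.*
3. *If $t_0\ge0$ and $s_0\le0$, then $v_p=(t_0,0,[r_0]_C)$ and $v_d=(0,s_0,[r_0]_{C^\circ})$.*

*If none of them applies, the solution has $s_p>0$ and $t_d<0$.*

*Proof.* Each rule satisfies (4) by Lemma 2.1. For the last claim, note that always $s_p\ge0$, $t_d\le0$, $r_p\in C$ and $r_d\in C^\circ$.

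- Case $t_d=0$ and $s_p=0$. Then $t_0=t_p\ge0$ and $s_0=s_d\le0$, so rule 3 applies.
- Case $t_d=0$ and $s_p>0$. Both terms of $s_ps_d+\langle r_p,r_d\rangle=0$ are nonpositive, so both vanish. Since $r_p\in\operatorname{dom}f\subseteq\operatorname{int}C$, we get $v_d=0$, and rule 1 applies.
- Case $t_d<0$ and $s_p=0$. Both terms of $t_pt_d+\langle r_p,r_d\rangle=0$ vanish in the same way. Since $r_d\in\operatorname{int}C^\circ$, we get $v_p=0$, and rule 2 applies. □

## 4 The univariate root-finding problem

Let $\mathcal F$ be the set of points to which no rule of Theorem 3.1 applies, and assume $v_0\in\mathcal F$ from now on. Our unknown is $\gamma=-t_d/s_p$. It ranges over the nonempty interval $(l,u)=\{\gamma>0\mid s_0-\gamma t_0>0\}$, where

$$l=\begin{cases}s_0/t_0&\text{if }s_0<0,\\0&\text{otherwise,}\end{cases}\qquad u=\begin{cases}s_0/t_0&\text{if }t_0>0,\\ \infty&\text{otherwise.}\end{cases}$$

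Note that $l=0$ or $u=\infty$. For $l<\gamma<u$, put

$$D=1+\nu\gamma+\gamma^2,\qquad s=\frac{s_0-\gamma t_0}{D},\qquad\lambda=\gamma s,\qquad\sigma=\sqrt\gamma\,s, \tag{5}$$

and

$$x=\operatorname{prox}_f(r_0/\sigma),\qquad g=r_0/\sigma-x\in\partial f(x).$$

Here $\operatorname{prox}_f(a)$ is the minimizer of $f+\frac12\|\cdot-a\|^2$. Finally, define

$$v_p(\gamma)=(t_0+\lambda,\ s,\ \sigma x),\qquad v_d(\gamma)=(-\lambda,\ s_0-s,\ \sigma g), \tag{6}$$

$$h(\gamma)=\frac{t_0}{s}+\gamma+\frac\nu2\log\gamma-f(x). \tag{7}$$

**Lemma 4.1.** *The vectors (6) are orthogonal and sum to $v_0$. Moreover,*

$$v_p(\gamma)\in K\iff h(\gamma)\ge0,\qquad v_d(\gamma)\in K^\circ\iff h(\gamma)\le0.$$

*Proof.* The sum is clear. By Lemma 2.1(ii), the inner product is

$$-\lambda(t_0+\lambda)+s(s_0-s)-\nu\sigma^2=s\,(s_0-\gamma t_0-sD), \tag{8}$$

which vanishes by (5). By (2), $t_p/s-f(r_p/s)=t_p/s-f(\sqrt\gamma\,x)=h(\gamma)$, which gives the first equivalence. Dividing (8) by $s\lambda=\sigma^2$ gives $s_d/\lambda=t_p/s+\nu$. Hence

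$$s_d/\lambda+f^*(r_d/\lambda)=t_p/s+\nu+f^*(g)+\tfrac\nu2\log\gamma=h(\gamma),$$

which gives the second. □

**Theorem 4.2.** *Let $f$ be any barrier and $v_0\in\mathcal F$. Then $h$ is strictly increasing on $(l,u)$ and has exactly one root $\gamma^\star$ there. The projections of $v_0$ onto $K$ and $K^\circ$ are $v_p(\gamma^\star)$ and $v_d(\gamma^\star)$.*

*Proof.* Let $(v_p,v_d)$ solve (4). By Theorem 3.1, the numbers $s=s_p$ and $\lambda=-t_d$ are positive. Put $\gamma=\lambda/s$ and $\sigma=\sqrt{s\lambda}$. Orthogonality, the two cone memberships and (2) give, in that order,

$$\langle r_p,r_d\rangle=\lambda t_p-ss_d\ \ge\ \sigma^2\big(f(r_p/s)+f^*(r_d/\lambda)\big)=\sigma^2\big(f(r_p/\sigma)+f^*(r_d/\sigma)\big).$$

So the Fenchel–Young inequality is tight, and $r_d/\sigma\in\partial f(r_p/\sigma)$. As $r_p+r_d=r_0$, this says that $r_p/\sigma=\operatorname{prox}_f(r_0/\sigma)$. It also gives $\langle r_p,r_d\rangle=-\nu\sigma^2$.

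The inner product $\langle v_p,v_d\rangle$ therefore equals (8), which forces $sD=s_0-\gamma t_0$. Thus $\gamma\in(l,u)$, the solution has the form (6), and $h(\gamma)=0$ by Lemma 4.1. Strict monotonicity, and with it uniqueness of the root, is proved in Theorem 4.5(i) below. □

For family (a), the proximal step is explicit. With $\beta_i=\operatorname{arsinh}\big(r_{0,i}/(2\sigma\sqrt{\alpha_i})\big)$, we have $x_i=\sqrt{\alpha_i}\,e^{\beta_i}$ and

$$h(\gamma)=\frac{t_0}{s}+\gamma-c+\sum_{i=1}^n\alpha_i\Big(\tfrac12\log(\alpha_i\gamma)+\beta_i\Big). \tag{9}$$

For family (b), the equation $X-\alpha X^{-1}=r_0/\sigma$ is solved in an eigenbasis of $r_0$. So (9) applies to the eigenvalues of $r_0$, in agreement with [4, Theorem 1].

To see why the unknown had to change, let $\rho=-t_p/s_p$, which is Friberg's primal ratio in our coordinates. His reduction solves the linear system

$$t_0=-\rho s-\lambda,\qquad s_0=s+(\nu-\rho)\lambda$$

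for $s$ and $\lambda$. Its determinant is $\rho^2-\nu\rho+1$. This is positive for $\nu=1$, where Theorem 4.2 is a reparameterization of his theorem, but it has real zeros once $\nu\ge2$. For $\nu=2$ and $(t_0,s_0)=(-1,1)$, formula (6) gives $\rho=1$ for every $\gamma$, so $\rho$ carries no information about the solution. The denominator $D$ in (5) is always at least one.

Two lemmas prepare the analysis of $h$. The vector $r_0$ enters $h$ only through

$$\Phi(m)=f\big(\operatorname{prox}_f(e^{-m}r_0)\big),\qquad m=\log\sigma.$$

**Lemma 4.3.** *The function $\Phi$ is Lipschitz with constant $\nu$.*

*Proof.* By (2), $\sigma x$ minimizes $\sigma^2f+\frac12\|\cdot-r_0\|^2$. Adding the optimality inequalities for two values $\sigma$ and $\hat\sigma$ gives $(\sigma^2-\hat\sigma^2)(f(\sigma x)-f(\hat\sigma\hat x))\le0$. So $f(\sigma x)=\Phi(m)-\nu m$ is nonincreasing in $m$. Since $g=\operatorname{prox}_{f^*}(r_0/\sigma)$, the same argument shows that $f^*(\sigma g)=-\nu-\Phi(m)-\nu m$ is nonincreasing. □

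**Lemma 4.4.** *In families (a)–(c), $\Phi$ is twice continuously differentiable. The function $\theta=\frac12(1+\Phi'/\nu)\in[0,1]$ satisfies*

$$|d\theta/dm|\le\kappa\min(\theta,1-\theta),$$

*with $\kappa=2$ for (a) and (b), and $\kappa=2+2\sqrt\nu$ for (c).*

*Proof.* Dots denote derivatives in $m$. In family (a), put $T_i=\tanh\beta_i$. Then $\dot\beta_i=-T_i$, so

$$\theta=\sum_i\frac{\alpha_i}{\nu}\,\frac{1+T_i}2,\qquad\dot\theta=-\sum_i\frac{\alpha_i}{\nu}\,\frac{T_i(1-T_i^2)}2. \tag{10}$$

The claim follows from $(1-T_i^2)/2\le1\pm T_i$. Family (b) reduces to (a).

In family (c), let $G=\nabla^2f(x)\succ0$. We use the following properties of $f$ [12, Chapter 2]: it is three times continuously differentiable, $g=\nabla f(x)=-Gx$, $\langle x,Gx\rangle=\nu$, and

$$|\nabla^3f(x)[d,a,a]|\le2\langle d,Gd\rangle^{1/2}\langle a,Ga\rangle\qquad\text{for all }a,d\in E.$$

Put $W=(I+G)^{-1}$ and $T=(G-I)W$. These commute with $G$, and $W$, $GW$ and $T$ have norm at most one. Differentiating $x+\nabla f(x)=e^{-m}r_0$ gives $\dot x=Tx$ and $\dot g=-Tg$. From $\Phi'=\langle g,\dot x\rangle$ and $GW=I-W$ we obtain

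$$\nu\theta=\langle x,GWx\rangle,\qquad\nu(1-\theta)=\langle g,Wg\rangle. \tag{11}$$

Since $\langle\dot x,G\dot x\rangle\le\nu$, we have $|\langle a,\dot Ga\rangle|\le2\sqrt\nu\,\langle a,Ga\rangle$. Differentiating the two identities (11) gives

$$\begin{aligned}\nu|\dot\theta|&=|2\langle x,GWTx\rangle+\langle Wx,\dot GWx\rangle|\le(2+2\sqrt\nu)\,\nu\theta,\\ \nu|\dot\theta|&=|2\langle g,WTg\rangle+\langle Wg,\dot GWg\rangle|\le(2+2\sqrt\nu)\,\nu(1-\theta).\qquad\square\end{aligned}$$

We now map $(l,u)$ increasingly onto the real line. With the convention $1/\infty=0$, let

$$z=\log\frac{\gamma-l}{1-\gamma/u},\qquad\gamma(z)=\frac{l+e^z}{1+e^z/u},\qquad H(z)=h(\gamma(z)). \tag{12}$$

**Theorem 4.5.** *Let $v_0\in\mathcal F$.*

(i) *For every barrier, $h$ is locally Lipschitz and strictly increasing on $(l,u)$.*

(ii) *In families (a)–(c), $H'>0$ and $|H''|\le MH'$ on all of $\mathbb R$. Here $M=5$ for (a) and (b), and $M=5+3\sqrt\nu$ for (c).*

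*Proof.* A subscript $y$ denotes differentiation in $y=\log\gamma$. Put

$$(\pi_0,\pi_1,\pi_2)=\frac{(1,\nu\gamma,\gamma^2)}D,\qquad\eta=\frac\gamma D,\qquad R=\frac{t_0}s+\gamma,\qquad q=\frac{s_0}{s_0-\gamma t_0}.$$

Then $\pi_0+\pi_1+\pi_2=1$, $\pi_1=\nu\eta$, $\eta^2=\pi_0\pi_2$ and $\eta R=q-1+\pi_2$. Differentiation gives

$$\frac{\eta_y}\eta=\pi_0-\pi_2,\qquad\frac{s_y}s=\pi_0-\pi_2-q=-\eta(R+\nu+\gamma),\qquad m_y=\frac12+\frac{s_y}s, \tag{13}$$

and hence

$$R_y=\gamma-(R-\gamma)\frac{s_y}s=\eta(R^2+\nu R+1). \tag{14}$$

(i) We have $h=R+\frac\nu2y-\Phi(m)$, which is locally Lipschitz by Lemma 4.3. By the same lemma, at almost every $y$ the derivative of $\Phi(m(y))$ is $\nu(2\theta-1)m_y$ for some $\theta\in[0,1]$. In families (a)–(c) this holds everywhere, with $\theta$ as in Lemma 4.4. Substituting (13) and (14) gives

$$h_y=\theta A+(1-\theta)B,\qquad A=\eta\big((R+\nu)^2+1+\nu\gamma\big),\quad B=\eta\big(R^2+1+\nu/\gamma\big). \tag{15}$$

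Both $A$ and $B$ are positive, so $h$ is strictly increasing.

(ii) Let $w=dy/dz=(1-l/\gamma)(1-\gamma/u)\in(0,1]$, so that

$$H'=\theta\,wA+(1-\theta)\,wB>0. \tag{16}$$

There are $\bar q\in[0,1]$ and $\chi\in\{-1,1\}$ such that

$$wq=w\bar q+\chi(1-w),\qquad\frac{d\log w}{dz}=-\chi(1-w). \tag{17}$$

Indeed, there are three cases.

- If $l=0$ and $u=\infty$, then $w=1$ and $q\in[0,1]$. Take $\bar q=q$.
- If $u<\infty$, then $w=1/q$. Take $\bar q=1$ and $\chi=1$.
- If $l>0$, then $w=1/(1-q)$. Take $\bar q=0$ and $\chi=-1$.

We first bound the logarithmic derivative of $wB$. Let $(\omega_0,\omega_1,\omega_2)$ be the unit vector in the direction $(R,1,\sqrt{\nu/\gamma})$. Equation (14) can be written as $R_y=(q-\pi_0)R+\eta$. Therefore

$$B_y/B=\pi_0-\pi_2+2(q-\pi_0)\omega_0^2+2\eta\omega_0\omega_1-\omega_2^2,$$

and (17) gives

$$\frac{d\log(wB)}{dz}=w\,\Xi+\chi(1-w)(2\omega_0^2-1), \tag{18}$$

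where

$$\Xi=\pi_0-\pi_2+2(\bar q-\pi_0)\omega_0^2+2\eta\omega_0\omega_1-\omega_2^2.$$

Using $2\eta|\omega_0\omega_1|\le\pi_0\omega_0^2+\pi_2\omega_1^2$, we find

$$\Xi\le\pi_0+(2-\pi_0)\omega_0^2\le2,$$

$$\Xi\ge-(2\pi_0+\pi_2)\omega_0^2+(\pi_0-2\pi_2)\omega_1^2+(\pi_0-\pi_2-1)\omega_2^2\ge-2.$$

So (18) has absolute value at most $2w+(1-w)\le2$.

For $wA$, let $\omega$ instead be the unit vector in the direction $(R+\nu,1,\sqrt{\nu\gamma})$, and write (14) as $R_y=(q-1+\pi_2)(R+\nu)+\eta$. This gives (18) for $wA$, with $\Xi$ replaced by

$$-\big[\pi_2-\pi_0+2(1-\bar q-\pi_2)\omega_0^2-2\eta\omega_0\omega_1-\omega_2^2\big].$$

The bracket is $\Xi$ with $\pi_0$ and $\pi_2$ exchanged, $\bar q$ replaced by $1-\bar q$, and $\omega_1$ by $-\omega_1$. The same bound of 2 follows.

Finally, (13) and (17) give

$$|dm/dz|=\big|w(\tfrac12-\bar q+\pi_0-\pi_2)-\chi(1-w)\big|\le\tfrac32.$$

Differentiating (16) and applying Lemma 4.4, we obtain

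$$|H''|\le2H'+\tfrac32\kappa\min(\theta,1-\theta)\,w|A-B|\le(2+\tfrac32\kappa)H'.\qquad\square$$

## 5 Solution techniques

Theorem 4.5 gives Newton's method a region of quadratic convergence whose size does not depend on $v_0$. The root itself can still lie arbitrarily far out on the real line. We show that, in that event, the curve (6) is almost stationary near the root, so that the root need not be located precisely.

### 5.1 Approximate solutions

Define

$$p_0=(-t_0,s_0,0),\qquad\xi(\gamma)=\frac{(\gamma,1,\sqrt{\nu\gamma})}{\sqrt D}=(\sqrt{\pi_2},\sqrt{\pi_0},\sqrt{\pi_1}),\qquad\Pi(\gamma)=\xi\xi^T.$$

The unit vector $\xi$ extends continuously to $[0,\infty]$ and does not depend on $v_0$. In the spectral norm, $\|\Pi(\gamma)-\Pi(\hat\gamma)\|$ is the sine of the angle between $\xi(\gamma)$ and $\xi(\hat\gamma)$.

The map $r_0\mapsto\sigma x$ is the barrier smoothing of the projection onto $C$ studied by Chua and Li [5]. Estimates such as (19) below are familiar from that setting; we include the short proof.

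**Lemma 5.1.** *The curves (6) extend continuously to $[l,u]$, with*

$$v_d(l)=(0,\min(s_0,0),[r_0]_{C^\circ})\in K^\circ,\qquad v_p(u)=(\max(t_0,0),0,[r_0]_C)\in K.$$

*For $\gamma,\hat\gamma\in[l,u]$,*

$$\|v_p(\gamma)-v_p(\hat\gamma)\|=\|v_d(\gamma)-v_d(\hat\gamma)\|\le\|\Pi(\gamma)-\Pi(\hat\gamma)\|\,\|p_0\|.$$

*Moreover, $\|\Pi(\gamma)-\Pi(\hat\gamma)\|\le\frac12|\log(\gamma/\hat\gamma)|$ for positive finite arguments, and this is at most $\frac12|z-\hat z|$ on $(l,u)$.*

*Proof.* Monotonicity of $\partial f$ and Lemma 2.1(ii) give $\langle x,\hat g\rangle+\langle\hat x,g\rangle\le-2\nu$. Since $\sigma(x+g)=\hat\sigma(\hat x+\hat g)=r_0$,

$$\|\sigma x-\hat\sigma\hat x\|^2=-\langle\sigma x-\hat\sigma\hat x,\ \sigma g-\hat\sigma\hat g\rangle\le\nu(\sigma-\hat\sigma)^2. \tag{19}$$

By (5), $(\lambda,s,\sqrt\nu\,\sigma)=\Pi(\gamma)p_0$. Together with (19), this proves the first estimate on $(l,u)$.

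At either end of the interval, $\sigma\to0$. By (19), $\sigma x$ has a limit $r\in C$. This limit satisfies $r_0-r\in C^\circ$ and $\langle r,r_0-r\rangle=\lim(-\nu\sigma^2)=0$, so $r=[r_0]_C$. The limits of $s$ and $\lambda$ are read off from (5), and the first estimate extends by continuity.

Finally, regard $\pi$ as a probability distribution on $\{0,1,2\}$ with mean $\bar\jmath$. Then $(\log\pi_j)_y=j-\bar\jmath$. So $\|\xi_y\|^2$ is a quarter of the variance of $\pi$, and is at most $1/4$. The last two estimates follow from this and $dy/dz\le1$. □

By Lemma 4.1, any bracket $\gamma_-\le\gamma^\star\le\gamma_+$ in $[l,u]$ thus supplies the exactly feasible points

$$\tilde v_p=v_p(\gamma_+)\in K,\qquad\tilde v_d=v_d(\gamma_-)\in K^\circ. \tag{20}$$

For the exponential cone, the endpoint values in Lemma 5.1 are the third heuristic of [7, Lemma 5.1]. They now come with an error bound.

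### 5.2 Bracket strengthening

Fix an integer $b\ge4$ and put

$$\varepsilon=2^{-b},\qquad\delta=\varepsilon^2/8,\qquad\bar\nu=\nu+2,\qquad\mu=\max(1,\delta\bar\nu).$$

Consider the breakpoints

$$\delta/\bar\nu,\quad1/\mu,\quad\mu,\quad\bar\nu/\delta,\quad(1+\varepsilon)l\ \text{ if }l>0,\quad u/(1+\varepsilon)\ \text{ if }u<\infty. \tag{21}$$

There are at most five. Those inside $(l,u)$ divide $[l,u]$ into at most six nondegenerate closed *pieces*. Call a piece *flat* if it is contained in one of

$$[0,\delta/\bar\nu],\quad[1/\mu,\mu],\quad[\bar\nu/\delta,\infty],\quad[l,(1+\varepsilon)l]\ \text{ if }l>0,\quad[u/(1+\varepsilon),u]\ \text{ if }u<\infty.$$

**Theorem 5.2.** *On a flat piece, $\|\Pi(\gamma)-\Pi(\hat\gamma)\|\le\varepsilon$ for all $\gamma$ and $\hat\gamma$. Every other piece lies in $(l,u)$ and has length at most $24b/5$ in the variable $z$.*

*Proof.* Consider the first three intervals in turn.

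- If $\gamma\le\delta/\bar\nu$, then $1-\pi_0\le\nu\gamma+\gamma^2\le\delta$.
- If $[1/\mu,\mu]$ contains a piece, then $\mu=\delta\bar\nu$. Since $D\ge\bar\nu\gamma$, we have $1-\pi_1\le(\gamma+1/\gamma)/\bar\nu\le2\delta$ on this interval.
- If $\gamma\ge\bar\nu/\delta$, then $1-\pi_2\le\nu/\gamma+1/\gamma^2\le\delta$.

In each case $\Pi(\gamma)$ is within $\sqrt{2\delta}=\varepsilon/2$ of a fixed coordinate projector. On the two remaining intervals, Lemma 5.1 gives the bound $\frac12\log(1+\varepsilon)\le\varepsilon$.

A piece that is not flat lies in $[\delta/\bar\nu,1/\mu]$ or in $[\mu,\bar\nu/\delta]$. Its length in $y$ is therefore at most $\log(\bar\nu/(\delta\mu))\le2\log(1/\delta)$. It also lies in $[(1+\varepsilon)l,\,u/(1+\varepsilon)]$. There the difference

$$z-y=\log(1-l/\gamma)-\log(1-\gamma/u)$$

varies by at most $\log(1+1/\varepsilon)$, because one of its two terms is identically zero. The length in $z$ is thus at most

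$$2\log(8/\varepsilon^2)+\log(2/\varepsilon)=(5b+7)\log2\le24b/5,$$

where the last step uses $b\ge4$. □

### 5.3 Newton's method

The inequality of Theorem 4.5(ii) is Bach's variant of self-concordance [1], applied to a primitive of $H$. It has the following standard consequence. Let $z^\star$ be the root of $H$.

**Lemma 5.3.** *In families (a)–(c), if $|z_0-z^\star|\le3/(4M)$, then the iterates $z_{k+1}=z_k-H(z_k)/H'(z_k)$ satisfy*

$$|z_k-z^\star|\le\frac3{2M}\,2^{-2^k}.$$

*Proof.* We have

$$z_{k+1}-z^\star=\int_{z^\star}^{z_k}\Big(1-\frac{H'(\zeta)}{H'(z_k)}\Big)\,d\zeta.$$

Since $\log H'$ is $M$-Lipschitz, the integrand is at most $\exp(M|\zeta-z_k|)-1$ in absolute value. So $a_k=M|z_k-z^\star|$ satisfies $a_{k+1}\le\exp(a_k)-1-a_k$. For $a_k\le\frac34$, this is at most $\frac23a_k^2$. Induction from $\frac23a_0\le\frac12$ gives $\frac23a_k\le2^{-2^k}$. □

## 6 Implementation

The algorithm below combines these results. The use of bisection on a logarithmic scale followed by Newton steps, to obtain a doubly logarithmic count, goes back to Ye [15]. Theorems 4.5 and 5.2 make its constants uniform for the present problem.

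> **Algorithm 1: Projection of $v_0$ onto $K_f$ and $K_f^\circ$, for families (a)–(c)**
>
> **Data:** $v_0$ and an integer $b\ge4$.
> **Result:** $\tilde v_p\in K$ and $\tilde v_d\in K^\circ$.
>
> 1. If a rule of Theorem 3.1 applies, return its solution.
> 2. By binary search on the sign of $h$ at the breakpoints (21) inside $(l,u)$, find a piece $[\gamma_-,\gamma_+]$ containing $\gamma^\star$. If it is flat, return (20).
> 3. Bisect the piece in the variable $z$ until its length is at most $3/(2M)$.
> 4. From the midpoint, take $k=\lceil\log_2b\rceil$ Newton steps on $H$.
> 5. Put $\gamma_\pm=\gamma(z_k\pm2^{-b})$ and return (20).

By an *evaluation* we mean computing $h$ at one point, together with $H'$ from (15) and (16) in step 4. For family (a), this takes $O(n)$ arithmetic operations and elementary function calls, by (9) and (10). The same holds for (b) after a single eigendecomposition of $r_0$. For (c), it takes one proximal step and one value of $f$, and in step 4 also one linear solve in (11). Forming each of the two outputs (20) takes one proximal step or one projection onto $C$.

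**Theorem 6.1.** *Let $v_0\in\mathcal F$ and let $b\ge4$ be an integer. In exact arithmetic, Algorithm 1 returns $\tilde v_p\in K$ and $\tilde v_d\in K^\circ$ with*

$$\max\big(\|\tilde v_p-[v_0]_K\|,\ \|\tilde v_d-[v_0]_{K^\circ}\|\big)\le2^{-b}\sqrt{t_0^2+s_0^2}\le2^{-b}\|v_0\|.$$

*The number of evaluations is at most*

(i) $2\lceil\log_2b\rceil+7$ *in families (a) and (b);*

(ii) $2\lceil\log_2b\rceil+7+\lceil\log_2(1+\frac35\sqrt\nu)\rceil$ *in family (c).*

*For an arbitrary barrier, the same conclusion holds with at most $b+\lceil\log_2b\rceil+5$ evaluations, if steps 3–5 are replaced by bisection down to length $2^{1-b}$ in $z$, followed by (20).*

*Proof.* Step 2 searches among at most five breakpoints, which takes at most three evaluations. If the piece found is flat, the error bound follows from Theorem 5.2 and Lemma 5.1.

Otherwise the piece has length at most $24b/5$ in $z$. Step 3 then takes at most

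$$\lceil\log_2(16bM/5)\rceil\le\lceil\log_2b\rceil+4+\lceil\log_2(M/5)\rceil$$

evaluations. The midpoint satisfies the hypothesis of Lemma 5.3, so step 4 ends with $|z_k-z^\star|\le\varepsilon$. The points $z_k\pm\varepsilon$ thus bracket $z^\star$ and lie within $2\varepsilon$ of it. Feasibility follows from (20), and the error bound from Lemma 5.1. Adding the counts of steps 2–4 gives (i) and (ii).

For an arbitrary barrier, bisection down to length $2\varepsilon$ takes at most $\lceil\log_2(\frac{12}5b\,2^b)\rceil\le b+\lceil\log_2b\rceil+2$ evaluations after step 2. Both endpoints then lie within $2\varepsilon$ of $z^\star$, and the same argument applies. □

Two examples from [7] illustrate the cases, both with $f=-\log$.

The point in equation (9) of that paper is $v_0=(-e-1,\,1,\,e-1)$ in our coordinates. At $\gamma=e$ we get $s=1$ and $h=-1+\frac12+\operatorname{arsinh}(\sinh\frac12)=0$. The projection is $(-1,1,e)$, as stated there.

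The point used in [7, Section 5.1] to exhibit overflow is $v_0=(-0.01,-8,8)$ in our coordinates. For $b=64$, the largest breakpoint is $3\cdot2^{131}$, where $h\approx-702$. The root therefore lies in the last flat piece. The algorithm stops in step 2 and returns $\tilde v_p=(0,0,8)$, with the guarantee of Theorem 6.1.

## 7 Conclusion

The univariate reduction for the exponential cone is a consequence of logarithmic homogeneity, and it holds for the conic extension of every barrier satisfying (2). For the diagonally rescaled exponential cones, the weighted logarithm cones and the log-determinant cone, the resulting equation can be solved to a prescribed accuracy in a number of evaluations that depends on that accuracy alone.

The error bound is measured against the norm of the input, so it does not promise relative accuracy in very small components of the projection. We have not carried out a rounding error analysis or numerical experiments, and we make no claim about running times compared with existing codes. It also remains open whether the dependence on $\nu$ in Theorem 6.1(ii) can be removed.

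## References

[1] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[2] G. Banjac. Homogeneous self-dual embedding via perspective functions. arXiv:2607.22278, 2026.

[3] L. M. Briceño-Arias and C. Vivar-Vargas. Projection onto cones generated by epigraphs of perspective functions. arXiv:2411.08000, 2024.

[4] D. Cederberg and S. Boyd. Projections onto spectral matrix cones. arXiv:2511.01089, 2025.

[5] C. B. Chua and Z. Li. A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. *SIAM Journal on Optimization*, 23(2), 2013.

[6] C. Coey, L. Kapelevich, and J. P. Vielma. Solving natural conic formulations with Hypatia.jl. arXiv:2005.01136, 2020.

[7] H. A. Friberg. Projection onto the exponential cone: a univariate root-finding problem. *Optimization Methods and Software*, 38(3), 2023. Numbering refers to the preprint of January 12, 2021.

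[8] L. T. K. Hien. Differential properties of Euclidean projection onto power cone. *Mathematical Methods of Operations Research*, 82, 2015.

[9] H. Li, Y. Huang, H. Liu, D. Ge, and Y. Ye. GPU-accelerated conic quadratic programming with local linear convergence under strict complementarity. arXiv:2608.09159, 2026.

[10] Z. Lin, Z. Xiong, D. Ge, and Y. Ye. A practical GPU-enhanced matrix-free primal-dual method for large-scale conic programs. arXiv:2505.00311, 2025. See also *A technical note on the implementation and use of PDCS*, arXiv:2603.15504, 2026.

[11] J. J. Moreau. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris*, 255:238–240, 1962.

[12] Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[13] N. Parikh and S. Boyd. Proximal algorithms. *Foundations and Trends in Optimization*, 1(3):123–231, 2013.

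[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] Y. Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *Journal of Complexity*, 10(3):271–280, 1994.
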